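# Fourth-Root Asymptotics for the Optimal Direction of min-SWGG

Claude

*Autonomous unpublished manuscript*

## Abstract

min-SWGG builds a transport plan by sorting two point clouds along the direction that gives the cheapest matching. We ask how accurately a sample determines this direction. For two Gaussian samples of size $n$ in fixed dimension, under a nondegeneracy condition, the optimal direction is asymptotically normal at the unusual rate $(n\log n)^{-1/4}$. The limit comes from extreme value theory. The value of min-SWGG has an explicit downward bias of order $\sqrt{\log n/n}$, followed by a Gaussian term and an independent Gumbel term. The direction is also chaotic: moving the points by $n^{-1+\delta}$ replaces its error by an independent copy. We obtain the corresponding laws for random search. Finally, we show that smoothing over directions at a suitable scale removes the bias and restores the rate $n^{-1/2}$, with the asymptotic variance of maximum likelihood.

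## 1 Introduction

On the line, optimal transport (OT) is solved by sorting, and sliced methods [2] carry this fact to $\mathbb R^d$. Mahey, Chapel, Gasso, Bonet and Courty [1] use it to produce a transport plan. They sort two clouds along a direction $\theta$, match points of equal rank, and call the ambient cost of this matching SWGG. Minimizing over $\theta$ gives min-SWGG.

The selected direction encodes the whole plan, and when the clouds are samples it is a statistic. *How accurately do the data determine it?* A smooth criterion would give the rate $n^{-1/2}$. SWGG is piecewise constant in $\theta$, which suggests the rate $n^{-1/3}$ of Kim and Pollard [10]. We show that neither is correct.

**Sliced transport plans.** Matchings lifted from a line appear in [3] and are averaged into plans in [4]. Tanguy, Chapel and Delon [5] resolve the ambiguity caused by ties and extend these constructions to general measures. Chapel, Tavenard and Vaiter [6] allow nonlinear slicers and make the objective differentiable by perturbing $\theta$. Exact nonlinear slicers for $W_1$ are characterized in [8]. Closest to our question, Liu et al. [7] prove qualitative stability of the optimal slicer for a smoothed objective, and mini-batch bounds for a fixed slicer. The authors of [1] leave the large-$n$ behavior open and conjecture that the jumps of SWGG are a sampling artifact. We know of no earlier rate or limit law for min-SWGG or its minimizer.

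**Limit laws and extremes.** Sliced and max-sliced Wasserstein distances have $\sqrt n$ limit laws [9], obtained from weak convergence of a process indexed by $\theta$. That route is closed here, because part of the fluctuation of SWGG decorrelates over angles of order $1/n$. We use instead the blocking method for Gaussian extremes [11], together with ideas from noise sensitivity [12] and chaos [13].

**Contributions.** For Gaussian samples in any fixed dimension $d\ge2$, we prove: i) a joint limit law for the direction and the value of min-SWGG; ii) chaos of the direction under very small perturbations of the data; iii) the analogous law for random search with polynomially many directions; and iv) efficiency of the minimizer of the smoothed objective of [6].

**Outline.** Section 2 gives the setting. Section 3 splits SWGG into a smooth part and a rough part. Section 4 states the limit theorems, and Section 5 works out an example. All proofs are in Appendices A and B.

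**Notations.** We write $D=d-1$, $\Lambda=\log n$ and $B=\lceil\exp(\Lambda^{1/4})\rceil$. Thus $B=n^{o(1)}$, and $B$ eventually exceeds every power of $\Lambda$. The standard normal distribution function is $\Phi$, and $\Psi=1-\Phi$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$. We write $T\prec t$, or $T=O_\prec(t)$, if $|T|\le\Lambda^Ct$ w.o.p. for some $C$. Constants may depend on the two Gaussian laws, but not on the directions considered.

## 2 Background on SWGG

**Definition 2.1 (SWGG and min-SWGG [1]).** Let $\mu_1^n,\mu_2^n$ be the empirical measures of $x_1,\dots,x_n$ and $y_1,\dots,y_n$. For $\theta\in\mathbb S^{d-1}$, let the permutations $\sigma_\theta,\tau_\theta$ sort the projections of these points on $\theta$. Set
$$S_n(\theta)=\mathrm{SWGG}_2^2(\mu_1^n,\mu_2^n,\theta)=\frac1n\sum_{r=1}^n|x_{\sigma_\theta(r)}-y_{\tau_\theta(r)}|^2,\qquad \text{min-SWGG}_2^2=\min_\theta S_n(\theta).$$

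Ties may be broken by any measurable rule, and all our estimates are uniform in this choice.

**Sampling model.** The $x_i\sim\mathcal N(m_1,\Sigma_1)$ and $y_i\sim\mathcal N(m_2,\Sigma_2)$ are all independent, with $\Sigma_1,\Sigma_2$ positive definite. Put $X_i=x_i-m_1$, $Y_i=y_i-m_2$ and
$$v_k(\theta)=\frac{\Sigma_k\theta}{(\theta^\top\Sigma_k\theta)^{1/2}},\qquad K_k(\theta)=\Sigma_k-v_kv_k^\top .$$
For each $\theta$ we have
$$X_i=v_1U_i+\xi_i,\qquad Y_i=v_2V_i+\eta_i,$$
where $U_i,V_i\sim\mathcal N(0,1)$ are the standardized projections on $\theta$. The residuals $\xi_i\sim\mathcal N(0,K_1)$ and $\eta_i\sim\mathcal N(0,K_2)$ lie in $\theta^\perp$ and are independent of the projections.

**Population landscape.** The coupling with $U=V$ and independent residuals is the lifted plan of [4, 5]. Its cost is
$$F(\theta)=|m_1-m_2|^2+\operatorname{tr}\Sigma_1+\operatorname{tr}\Sigma_2-2\langle v_1(\theta),v_2(\theta)\rangle .$$
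Let $\hat F_n$ be the same function computed with the empirical means and covariances. The function $\hat F_n-F$ and its derivatives of any fixed order are $O_\prec(n^{-1/2})$, uniformly on the sphere.

**Assumption 2.2.** $F$ has exactly two minimizers $\pm\theta^*$, and its Hessian $H$ at $\theta^*$ is positive definite on $\theta^{*\perp}\cong\mathbb R^D$.

This is an open condition on $(\Sigma_1,\Sigma_2)$, and we assume it throughout. Estimated directions are signed so that their inner product with $\theta^*$ is nonnegative. We use the chart $\theta(t)=(\theta^*+t)/|\theta^*+t|$ for $t\perp\theta^*$, and we put
$$\kappa^2=\operatorname{tr}\big(K_1(\theta^*)K_2(\theta^*)\big)>0 .$$
By the delta method, $\sqrt n(\hat F_n(\theta^*)-F(\theta^*))$ converges to a centered normal law. We denote its variance by $\varsigma^2$.

## 3 Decomposition and properties of the SWGG landscape

**Definition 3.1 (Rough part).** Let $a_r(\theta)=\xi_{\sigma_\theta(r)}$ and $b_r(\theta)=\eta_{\tau_\theta(r)}$. Define
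$$R_n(\theta)=n^{-1/2}\sum_{r=1}^n\langle a_r(\theta),b_r(\theta)\rangle=n^{-1/2}\langle a(\theta),b(\theta)\rangle .$$

The $a_r$ and $b_r$ are induced order statistics [14]. For fixed $\theta$ they form two independent i.i.d. Gaussian sequences, independent of all the $U_i$ and $V_i$. Hence $R_n(\theta)$ is centered, with variance $\operatorname{tr}(K_1K_2)$.

**Proposition 3.2 (Decomposition).** Simultaneously for all $\theta,\theta'\in\mathbb S^{d-1}$,
$$S_n(\theta)=\hat F_n(\theta)-\frac2{\sqrt n}R_n(\theta)+O_\prec\Big(\frac1n\Big),$$
$$R_n(\theta)\prec1,\qquad R_n(\theta)-R_n(\theta')\prec\Big(n|\theta-\theta'|+\frac1n\Big)^{1/2}.$$

So the jumps of SWGG vanish at leading order, as conjectured in [1]. They survive at order $n^{-1/2}$, in a field whose correlation length is about $1/n$.

**Proposition 3.3 (Decorrelation).** For all $\theta,\theta'$,
$$|\operatorname{Cov}(R_n(\theta),R_n(\theta'))|\le\frac{C\log n}{n\sin\angle(\theta,\theta')}.$$

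**Proposition 3.4 (Local stationarity).** If $|t_0|\le n^{-1/5}$ and $|t|,|t'|\le n^{-9/10}$, then
$$\operatorname{Cov}\big(R_n(\theta(t_0+t)),R_n(\theta(t_0+t'))\big)=\operatorname{Cov}\big(R_n(\theta(t)),R_n(\theta(t'))\big)+O(n^{-1/21}).$$

Covariances alone do not control extremes, because $R_n$ is not Gaussian. Conditioning on projections does not help either, since $d$ generic projections determine the labeled sample. We condition instead on a slightly blurred sample. Write
$$Y_i=\sqrt{1-h^2}\,Y_i^\circ+hY_i^\bullet,\qquad h=B/n,\tag{1}$$
where $Y^\circ,Y^\bullet$ are independent samples from $\mathcal N(0,\Sigma_2)$. Let $\mathcal G=\sigma(X,Y^\circ)$. This $\sigma$-field locates every point to within $n^{-1+o(1)}$, yet it leaves the first two moments of $R_n$ almost unchanged.

**Proposition 3.5 (Noise sensitivity).** For fixed $\theta,\theta'$ with $\langle\theta,\theta'\rangle\ge0$,
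$$\mathbb E[R_n(\theta)\mid\mathcal G]\prec B^{-1/4},$$
$$\operatorname{Cov}(R_n(\theta),R_n(\theta')\mid\mathcal G)-\operatorname{Cov}(R_n(\theta),R_n(\theta'))\prec B^{-1/2}.$$

The four propositions are proved in Appendix A.

## 4 min-SWGG as the extreme value of a rough field

For $\gamma>1/4$, set
$$c_\gamma=\sqrt{2D\big(\min(\gamma,1)-\tfrac14\big)},\qquad\text{so that } c_1=\sqrt{3D/2}.$$
The results of this section are proved in Appendix B.

### 4.1 Exact minimization

**Theorem 4.1 (Limit law).** Let $\hat\theta_n$ be any minimizer of $S_n$. There is a deterministic sequence $u_n=c_1\sqrt{\log n}+o(1)$ such that the variables
$$(n\log n)^{1/4}(\hat\theta_n-\theta^*),\qquad u_n\Big[\frac{\sqrt n}{2\kappa}\big(\hat F_n(\theta^*)-S_n(\hat\theta_n)\big)-u_n\Big],\qquad\sqrt n\big(\hat F_n(\theta^*)-F(\theta^*)\big)$$
converge jointly in law to independent limits. These are, respectively, $\mathcal N(0,\frac{2\kappa}{c_1}H^{-1})$ on $\theta^{*\perp}$, the standard Gumbel law, and $\mathcal N(0,\varsigma^2)$. In particular,
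$$\sqrt n\big(\text{min-SWGG}_2^2(\mu_1^n,\mu_2^n)-F(\theta^*)\big)+\kappa\sqrt{6(d-1)\log n}\ \xrightarrow{\ \mathcal L\ }\ \mathcal N(0,\varsigma^2).$$

The intuition is as follows. Within distance $n^{-1/4}$ of $\theta^*$, the function $F$ varies by no more than the rough part does. This window holds about $n^{3D/4}$ nearly independent values of $R_n/\kappa$, the largest of which is near $u_n$. To be optimal, the direction $\theta(t)$ must overcome the handicap $g(t)=\sqrt n\,t^\top Ht/(4\kappa)$. Its chance of doing so is proportional to $e^{-u_ng(t)}$, which is a Gaussian density in $t$.

**Corollary 4.2 (Chaos).** Fix $\delta>0$ and let $n^{-1+\delta}\le\epsilon_n\le1$. Replace $Y_i$ by $\sqrt{1-\epsilon_n^2}\,Y_i+\epsilon_nY_i'$, where $Y'$ is an independent copy of $Y$, and let $\hat\theta_n'$ be the new minimizer. Then $(n\log n)^{1/4}(\hat\theta_n-\theta^*,\hat\theta_n'-\theta^*)$ converges in law to two independent copies of $\mathcal N(0,\frac{2\kappa}{c_1}H^{-1})$.

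### 4.2 Random search

The first algorithm of [1] keeps the best of $L$ independent uniform directions.

**Theorem 4.3 (Random search).** Let $L=\lceil n^{\gamma(d-1)}\rceil$ with $\gamma>1/4$ and $\gamma\neq1$. Let $\hat\theta_n$ be the best of the $L$ directions. Then the joint convergence in Theorem 4.1 holds with $c_1$ replaced by $c_\gamma$.

Thus slightly more than $n^{(d-1)/4}$ directions already achieve the rate of exact minimization. Further search improves the constant for the direction and increases the bias of the value. Both effects stop at $L=n^{d-1}$.

### 4.3 Smoothing over directions

Extend $S_n$ to $\mathbb R^d\setminus\{0\}$ by scale invariance. Following [6], let
$$S_{n,\varepsilon}(\theta)=\mathbb E_G\,S_n(\theta+\varepsilon G),\qquad G\sim\mathcal N(0,\mathrm{Id}).$$
Let $\theta_n^{\rm ML}$ minimize $\hat F_n$. This is the maximum likelihood estimator of $\theta^*$, and it is asymptotically normal at rate $n^{-1/2}$.

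**Theorem 4.4 (Smoothing is efficient).** Let $\varepsilon=n^{-\alpha}$ with
$$\frac14<\alpha<\min\Big\{\frac13,\frac{d+5}{4d+8}\Big\},$$
and let $\tilde\theta_n$ minimize $S_{n,\varepsilon}$ on the sphere. Then $\sqrt n(\tilde\theta_n-\theta_n^{\rm ML})\to0$ in probability, and
$$\sqrt n\big(S_{n,\varepsilon}(\tilde\theta_n)-F(\theta^*)\big)\xrightarrow{\ \mathcal L\ }\mathcal N(0,\varsigma^2).$$

The range of $\alpha$ is nonempty for every $d$, and it equals $(1/4,1/3)$ for $d\le7$.

## 5 A worked example

Let $m_1=m_2$ and $\Sigma_1=\Sigma_2=\Sigma$, with eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_d$. Then
$$F(\theta)=2\operatorname{tr}\Sigma-2\,\frac{\theta^\top\Sigma^2\theta}{\theta^\top\Sigma\theta},$$
so $\theta^*$ is the first principal axis. A direct computation gives
$$F(\theta^*)=2\sum_{j\ge2}\lambda_j,\qquad\kappa^2=\sum_{j\ge2}\lambda_j^2,\qquad\varsigma^2=4\kappa^2,\qquad H=\operatorname{diag}\Big(\frac{4\lambda_j(\lambda_1-\lambda_j)}{\lambda_1}\Big)_{j\ge2}.$$
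In the plane, the angular errors of the exact and smoothed minimizers are asymptotically normal, with respective variances
$$\frac{\lambda_1}{\lambda_1-\lambda_2}\cdot\frac1{\sqrt{6n\log n}}\qquad\text{and}\qquad\frac{\lambda_1\lambda_2}{(\lambda_1-\lambda_2)^2}\cdot\frac1{2n}.$$

## 6 Conclusion

Exact minimization of SWGG overfits, even with a single angle to choose. It selects the luckiest of polynomially many nearly independent matchings, and this produces the fourth-root rate, the logarithmic bias and the chaos. Smoothing over directions was introduced to compute gradients, but at a suitable scale it also yields an efficient estimator.

Our proofs use the Gaussian model, and we expect similar laws for other smooth densities. We have not treated degenerate landscapes such as the isotropic case, the boundary $\gamma=1$ of random search, or the blurred surrogate of [1], which perturbs the samples rather than the direction.

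## A Proofs related to Section 3

### A.1 Preliminaries

We use the following standard facts, along with union bounds over polynomially many events.

- A conditionally centered Gaussian variable with variance $\prec t^2$ is $\prec t$. All centered sample and noise vectors have norm at most $\Lambda$ w.o.p.
- If $T\prec t$ for a deterministic $t\ge n^{-C}$, and $\mathbb ET^2\le n^C$, then any conditional expectation of $T$ is $\prec t$.
- A binomial variable with mean $m$ is $\prec1+m$ (Chernoff).
- A function of $N$ independent variables, each able to change it by at most $c$, is within $O_\prec(c\sqrt N)$ of its mean (McDiarmid).

Every statement about $X$ and $a$ also holds for $Y$ and $b$.

**Lemma A.1 (Crowding).** Let $U_1,\dots,U_n$ be i.i.d. $\mathcal N(0,1)$ and $\delta>0$.

(i) Simultaneously, all intervals of length $\delta$ contain $\prec1+n\delta$ points.

(ii) The number of points lying within $\delta$ of another point is $\prec1+n^2\delta$.

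*Proof.* For (i), cover $[-\Lambda,\Lambda]$ by intervals of length $1/n$. Each holds $\prec1$ points.

For (ii), mark $i$ if $U_i$ is within $\delta$ of some $U_j$ with $j<i$. Given the past, this has probability at most $n\delta$, so $\prec1+n^2\delta$ points are marked. Unmarked points are more than $\delta$ apart, so a marked point is within $\delta$ of at most two of them. ∎

**Lemma A.2 (Prescribed ranks).** Let $W_1,\dots,W_n$ be independent, with densities at most $1/h$ for some $h\le1$. Let $\mathcal T_i$ be deterministic sets of size at most $K$, where $K\ge1$, and put $m=\lceil6(\Lambda nK/h)^{1/2}\rceil$. Then
$$\mathbb P\big(\max_i|W_i|\le\Lambda,\ \#\{i:\operatorname{rank}(W_i)\in\mathcal T_i\}\ge m\big)\le2^{-m}.$$

*Proof.* There are at most $\binom nmK^m$ ways to choose $m$ indices and their ranks. Each choice prescribes the order of $m$ variables. They lie in $[-\Lambda,\Lambda]$ in that order with probability at most $(2\Lambda/h)^m/m!$. The total is at most $(2e^2\Lambda nK/(hm^2))^m\le2^{-m}$. ∎

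### A.2 Proof of Proposition 3.2

*A fixed direction.* With $\hat\Sigma_k$ the empirical covariances,
$$S_n(\theta)=|\bar x-\bar y|^2+\operatorname{tr}\hat\Sigma_1+\operatorname{tr}\hat\Sigma_2+2\langle\bar X,\bar Y\rangle-\frac2n\sum_r\langle v_1U_{(r)}+a_r,\ v_2V_{(r)}+b_r\rangle,$$
and $\langle\bar X,\bar Y\rangle\prec1/n$.

The empirical measure of $n$ standard normal variables is at expected squared $W_2$ distance $O(\log\log n/n)$ from $\mathcal N(0,1)$ [15]. Sorting is 1-Lipschitz, so Gaussian concentration gives $\sum_r(U_{(r)}-V_{(r)})^2\prec1$. Conditioning on the projections then shows that $\sum_r(U_{(r)}-V_{(r)})a_r\prec1$, and likewise with $b_r$. Therefore
$$\frac1n\sum_r\langle v_1U_{(r)}+a_r,v_2V_{(r)}+b_r\rangle=\langle v_1,v_2\rangle+\langle e_1,v_2\rangle+\langle v_1,e_2\rangle+\frac{R_n}{\sqrt n}+O_\prec\Big(\frac1n\Big),$$
where
$$e_1=\frac1{2n}\sum_i(U_i^2-1)\,v_1+\frac1n\sum_iU_i\xi_i\prec n^{-1/2},$$
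and $e_2$ is defined symmetrically. Expanding the square root gives
$$\frac{\hat\Sigma_k\theta}{(\theta^\top\hat\Sigma_k\theta)^{1/2}}=v_k+e_k+O_\prec(1/n).$$
This proves the decomposition at a fixed $\theta$. Conditioning on $a$ gives $R_n(\theta)\prec1$.

*Increments.* Fix $\theta$ and $\delta\le2$. Moving to any $\theta'$ with $|\theta'-\theta|\le\delta$ changes each $U_i$ and $\xi_i$ by $O(\Lambda\delta)$, w.o.p. A point whose projection is farther than $C\Lambda\delta$ from all others keeps its rank. By Lemma A.1, only $\prec1+n^2\delta$ ranks can change hands. Hence
$$\sup_{|\theta'-\theta|\le\delta}\|a(\theta')-a(\theta)\|^2\prec1+n^2\delta.\tag{2}$$

Suppose now that $(a,a')$ is independent of $(b,b')$, and that each of the four sequences is i.i.d. centered Gaussian with bounded covariance. Then
$$\langle a,b\rangle-\langle a',b'\rangle=\langle a-a',b\rangle+\langle a',b-b'\rangle\prec\|a-a'\|+\|b-b'\|,\tag{3}$$
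because each of the two terms is conditionally Gaussian. Together with (2), this gives the increment bound for fixed $\theta,\theta'$.

*Uniformity.* These bounds hold simultaneously on an $n^{-2}$-net of polynomial size. Within distance $n^{-2}$ of a net point, only $\prec1$ ranks change hands. There $S_n$ and $\hat F_n$ vary by $\prec1/n$, and $R_n$ varies by $\prec n^{-1/2}$. ∎

### A.3 Proof of Proposition 3.3

Let $\Gamma^X$ be the block matrix $(\mathbb E\,a_r(\theta)a_s(\theta')^\top)_{r,s}$, and define $\Gamma^Y$ similarly. The covariance equals $n^{-1}\langle\Gamma^X,\Gamma^Y\rangle_F$. It therefore suffices to show that
$$\|\Gamma^X\|_F^2\le C\Lambda/\sin\varphi,\qquad\varphi=\angle(\theta,\theta').$$
Whitening changes both sides by bounded factors, and replacing $\theta'$ by $-\theta'$ only reverses the ranks. So we may assume $\Sigma_1=\mathrm{Id}$ and $\rho=\cos\varphi\in[0,1)$.

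*A matrix of rank probabilities.* Let $(U_i,U_i')$ be i.i.d. standard normal pairs with correlation $\rho$. Let $q_{rs}(\rho)$ be the probability that the same index has rank $r$ in $U$ and rank $s$ in $U'$. Let $J_r,J_s'$ be the $r$-th and $s$-th gaps left by the points $2,\dots,n$. Then
$$q_{rs}=n\,\mathbb P(U_1\in J_r,U_1'\in J_s')\le\frac{n\,\mathbb E\big[|\Phi(J_r)|\,|J_s'|\big]}{\sqrt{1-\rho^2}}.$$
The length $|\Phi(J_r)|$ is a uniform spacing, with $L^2$ norm at most $\sqrt2/n$.

For $1<s<n$, let $p<p'$ be the endpoints of $\Phi(J_s')$. Since $(\Phi^{-1})'(x)\le C/(x(1-x))$,
$$|J_s'|\le C\Big(\log\frac{p'}p+\log\frac{1-p}{1-p'}\Big).$$
These logarithms are exponential variables with means $1/(s-1)$ and $1/(n-s)$. Using Cauchy–Schwarz and $\sum_rq_{rs}=1$, we obtain
$$\|q(\rho)\|_F^2\le\sum_s\max_rq_{rs}\le\frac{C\Lambda}{\sqrt{1-\rho^2}}.\tag{4}$$

*The covariance in terms of $q$.* Each coordinate orthogonal to the plane of $\theta,\theta'$ contributes the matrix $q(\rho)$ to $\Gamma^X$, and mixed terms vanish.

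The in-plane coordinate of $a_r$ is the derivative of $U_{(r)}$ with respect to the angle of projection. Put $C_{rs}(\rho)=\mathbb EU_{(r)}U_{(s)}'$. Gaussian interpolation gives
$$C_{rs}'=\mathbb E\langle\nabla U_{(r)},\nabla U_{(s)}'\rangle=q_{rs}.$$
Differentiating once in each of the two angles, the in-plane part of $\Gamma^X$ is
$$-\frac{d^2}{d\varphi^2}C(\cos\varphi)=\rho\,q(\rho)-(1-\rho^2)\,q'(\rho).$$

*Bounding the derivative.* Expand the indicators $\mathbf 1\{U_i\text{ has rank }r\}$ in Hermite polynomials. This gives $q(\rho)=\sum_k\rho^k\mathsf Q_k$, where each $\mathsf Q_k$ is a Gram matrix. Let $\tilde\rho=(1+\rho)/2$. By convexity, $(1-\rho^2)k\rho^{k-1}\le4\tilde\rho^k$. Hence, in the positive semidefinite order,
$$0\preceq(1-\rho^2)q'(\rho)\preceq4q(\tilde\rho).$$
The Frobenius norm is monotone on positive semidefinite matrices, and $1-\tilde\rho^2\ge(1-\rho^2)/4$. So (4) completes the proof. ∎

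### A.4 Proof of Proposition 3.4

Choose rotations $O_k=\mathrm{Id}+O(|t_0|)$ such that, for $A_k=\Sigma_k^{1/2}O_k\Sigma_k^{-1/2}$, the vector $A_k^\top(\theta^*+t_0)$ is a positive multiple of $\theta^*$. The samples $(A_1X,A_2Y)$ have the same law as $(X,Y)$. We mark their statistics with tildes.

Sorting $A_1X$ along $\theta(t_0+t)$ amounts to sorting $X$ along a direction $\theta''=\theta(t)+O(|t_0||t|)$, and $\tilde a_r(\theta(t_0+t))=A_1a_r(\theta'')$. By (2),
$$\|\tilde a(\theta(t_0+t))-a(\theta(t))\|^2\prec1+n^2|t_0||t|+n|t_0|^2\le3n^{9/10}.$$
The same bound holds for $b$. By (3),
$$\tilde R_n(\theta(t_0+t))-R_n(\theta(t))\prec n^{-1/20},$$
and likewise at $t'$. These differences are therefore $O(n^{-1/21})$ in $L^2$, which gives the claim. ∎

### A.5 Proof of Proposition 3.5

**Lemma A.3 (Effect of a small noise).** Write $X_i=\sqrt{1-h^2}X_i^\circ+hX_i^\bullet$ as in (1), now with $B\le nh\le B^6$. Fix $\theta$. For a suitable $M_h=\Lambda^Cnh$, let $\mathcal I_r(\theta)$ be the set of indices whose $\theta$-rank in $X^\circ$ is within $M_h$ of $r$.

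(i) W.o.p., $X^\circ$ has the following property. Whenever $\max_i|X_i^\bullet|\le\Lambda$, each $a_r(\theta)$ depends on the noise only through $(X_i^\bullet)_{i\in\mathcal I_r(\theta)}$.

(ii) The sequence $\bar a(\theta)=\mathbb E[a(\theta)\mid X^\circ]$ satisfies $\|\bar a(\theta)\|^2\prec n(nh)^{-1/2}$.

*Proof.* (i) The noise can reverse two points only if their projections in $X^\circ$ are within $C\Lambda h$. By Lemma A.1, their ranks in $X^\circ$ then differ by at most $M_h/2$. So only points within $M_h/2$ ranks of $r$ can take rank $r$. The rank of each such point is determined by comparisons within $\mathcal I_r(\theta)$.

(ii) Let $p_{ri}$ be the probability, given $X^\circ$, that $i$ has rank $r$. It depends only on the projections $U^\circ$. The residuals of the noise are centered and independent of the ranks, so
$$\bar a_r=\sqrt{1-h^2}\sum_ip_{ri}\,\xi_i^\circ .$$
Given $U^\circ$ this is a centered Gaussian vector, whence $\|\bar a\|^2\prec\sum_{r,i}p_{ri}^2$.

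The last sum is the conditional expected number of indices that receive the same rank under two independent noises. Condition on $X^\circ$ and on the first noise, and apply Lemma A.2 with $K=1$. That number is $\prec(n/h)^{1/2}$, and so is its conditional expectation. ∎

**Truncation.** Whenever we use (i), we replace noise vectors of norm larger than $\Lambda$ by $0$. This preserves their independence. It changes the sample only on an event of probability $e^{-c\Lambda^2}$, independent of the conditioning. By Cauchy–Schwarz, the conditional moments below change by at most $n^{-10}$ w.o.p., and we absorb this error.

We now prove the proposition. Primes refer to the direction $\theta'$.

*The mean.* We have $\mathbb E[R_n(\theta)\mid\mathcal G]=n^{-1/2}\langle a,\bar b\rangle$, which is centered Gaussian given $Y^\circ$. By Lemma A.3(ii), it is $\prec B^{-1/4}$.

*The covariance.* Put $\Gamma_{rs}=\operatorname{Cov}(b_r,b_s'\mid Y^\circ)$. The conditional covariance is
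$$\mathcal C=\frac1n\sum_{r,s}a_r^\top\Gamma_{rs}\,a_s'.$$
By Lemma A.3(i), $\Gamma_{rs}=0$ unless the sets $\mathcal I_r(\theta)$ and $\mathcal I_s(\theta')$ of $Y^\circ$ meet. So each row and column of $\Gamma$ has $\prec B^2$ nonzero blocks, each of size $\prec1$. In particular, $\|\Gamma\|_{\rm op}\prec B^2$.

*Case 1: $n|\theta-\theta'|\ge B^{32}$.* By Proposition 3.3, it suffices to prove $\mathcal C\prec B^{-1}$. Fix $Y^\circ$, and decompose $X$ as in Lemma A.3 with $nh=B^6$. Given $X^\circ$, each noise vector affects $\prec B^8$ nonzero terms of $\mathcal C$. By McDiarmid's inequality, $\mathcal C$ is within $O_\prec(B^8n^{-1/2})$ of its conditional mean.

That mean equals
$$n^{-1}\langle\bar a,\Gamma\bar a'\rangle+O_\prec(P/n),$$
where $P$ counts the pairs $(r,s)$ with $\Gamma_{rs}\ne0$ for which the sets $\mathcal I_r(\theta)$ and $\mathcal I_s(\theta')$ of $X^\circ$ meet. By Lemma A.3(ii), the first term is $\prec B^2B^{-3}=B^{-1}$.

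Call an index *aligned* if it lies in one of these intersections. Given the $\theta$-projections of $X^\circ$, an index is aligned only if its $\theta'$-rank lies in a prescribed set of size $\prec B^6B^2B^6=B^{14}$. Under the same conditioning, the $\theta'$-projections are independent, with densities at most $C/|\theta-\theta'|$. By Lemma A.2, the number of aligned indices is
$$\prec\big(nB^{14}/|\theta-\theta'|\big)^{1/2}\le nB^{-9}.$$
Each accounts for $\prec B^8$ pairs. Thus $P/n\prec B^{-1}$, as required.

*Case 2: $n|\theta-\theta'|<B^{32}$.* Put $M=B^{33}$. By Lemma A.1, w.o.p., two points of $X$, $Y$ or $Y^\circ$ that are ordered differently by $\theta$ and $\theta'$ have ranks within $\Lambda^CB^{32}$ of each other. Hence $\Gamma_{rs}=0$ for $|r-s|>M$. With $w_r=\langle a_r,b_r\rangle$ and $\bar w_r=\langle a_r,\bar b_r\rangle$, this gives
$$\mathcal C=\mathbb E[T\mid\mathcal G]-\frac1n\sum_{|r-s|\le M}\bar w_r\bar w_s',\qquad T=\frac1n\sum_{|r-s|\le M}w_rw_s'.\tag{5}$$

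Given $Y^\circ$, the $\bar w_r$ are independent centered Gaussian variables. A union bound over a grid of mesh $n^{-3}$ yields
$$\sup_\omega\Big|\sum_r\bar w_re^{ir\omega}\Big|\prec1+\|\bar b\|\prec\sqrt n\,B^{-1/4},$$
and the same holds for $\bar w'$. The banded sum of $\bar w_r\bar w_s'$ is the integral of one Fourier sum times the conjugate of the other against the Dirichlet kernel. That kernel has $L^1$ norm $O(\log M)$. So the subtracted term in (5) is $\prec B^{-1/2}$.

We next show that $T$ is nearly deterministic. The $\theta'$-order of $X$ is the order of the scores $U_{(r)}+\langle z,a_r\rangle$, where
$$z=\frac{\theta'-\theta}{\langle\theta',v_1(\theta)\rangle}=O(B^{32}/n).$$
W.o.p., the $\theta'$-rank $\pi(r)$ of the $r$-th point is found by comparing it with its $M$ neighbors on each side. Points $j<k$ are reversed exactly when
$$U_{(k)}-U_{(j)}<\langle z,a_j-a_k\rangle.\tag{6}$$
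Moreover,
$$a_s'=\sum_{|r-s|\le M}\mathbf 1\{\pi(r)=s\}\,a_r+O_\prec(B^{32}/n).\tag{7}$$

Represent $\Phi(U_{(r)})$ as $(E_1+\dots+E_r)/(E_1+\dots+E_{n+1})$, with i.i.d. standard exponential variables $E_i$ independent of $a$. Then $\Phi(U_{(r)})-r/n\prec n^{-1/2}$. The function $I=\Phi'\circ\Phi^{-1}$ is positive and concave on $(0,1)$, so $|I'/I|(p)\le1/\min(p,1-p)$. Hence, for $n^{3/4}\le r\le n-n^{3/4}$,
$$U_{(r+1)}-U_{(r)}=\big(1+O_\prec(n^{-1/4})\big)\frac{E_{r+1}}{nI(r/n)}.$$

Define $\tilde T$ like $T$, with three changes in each sample: use the spacings $E_{r+1}/(nI(r/n))$ in (6), drop the remainder in (7), and replace residuals of norm above $\Lambda$ by $0$. In the above range of ranks, a comparison changes only if the two true scores are within $n^{-5/4+o(1)}$. These scores are a multiple $1+o(1)$ of the standardized $\theta'$-projections, so by Lemma A.1(ii) this concerns at most $n^{3/4+o(1)}$ points. Only $O(n^{3/4})$ ranks lie outside the range. Therefore $|T-\tilde T|\le n^{-1/4+o(1)}$ w.o.p.

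The variable $\tilde T$ is a function of the independent exponentials and residuals of the two samples. Each of them can change it by at most $n^{-1+o(1)}$. By McDiarmid's inequality, $T-\mathbb E\tilde T\prec n^{-1/5}$.

Now (5) gives $\mathcal C-\mathbb E\tilde T\prec B^{-1/2}$. By the law of total covariance and the bound on conditional means, the unconditional covariance is also within $\Lambda^CB^{-1/2}$ of $\mathbb E\tilde T$. ∎

## B Proofs related to Section 4

### B.1 Two Gaussian lemmas

The first lemma is the Slepian–Stein interpolation [16, 17], arranged so that the error is multiplicative.

**Lemma B.1 (Comparison).** Let $W=\sum_{i=1}^Nw_i$ be a sum of centered random vectors with $|w_i|_\infty\le\epsilon$. Suppose they have a dependency graph whose closed neighborhoods have size at most $\Delta$. Let $\zeta$ be centered Gaussian, with covariance within $\delta$ of that of $W$ in every entry.

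Let $f$ be smooth with values in $(0,1]$. Suppose that, for $m=1,2,3$, the absolute values of its partial derivatives of order $m$ sum to at most $\beta^mf$. If $\beta\Delta\epsilon\le1$, then
$$|\log\mathbb Ef(W)-\log\mathbb Ef(\zeta)|\le C(\beta^2\delta+\beta^3N\Delta^2\epsilon^3).$$

*Proof.* Take $\zeta$ independent of the $w_i$. Put $W_s=\sqrt sW+\sqrt{1-s}\,\zeta$ and $\psi(s)=\mathbb Ef(W_s)$. Gaussian integration by parts gives
$$2\psi'(s)=s^{-1/2}\sum_i\mathbb E\langle w_i,\nabla f(W_s)\rangle-\langle\operatorname{Cov}\zeta,\mathbb E\nabla^2f(W_s)\rangle .$$
The function $\log f$ is $\beta$-Lipschitz for $|\cdot|_\infty$. So removing, fully or partly, at most $2\Delta$ summands from $W_s$ changes $f$ by a factor at most $e^2$.

Removing the neighborhood of $i$ makes $W_s$ independent of $w_i$. By Taylor's formula,
$$\mathbb E\langle w_i,\nabla f(W_s)\rangle=\sqrt s\sum_{j\sim i}\mathbb E[w_i^\top\nabla^2f(W_s)w_j]+O(s\beta^3\Delta^2\epsilon^3\psi),$$
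where the sum includes $j=i$. Removing the neighborhoods of both $i$ and $j$, and then restoring them, gives
$$\mathbb E[w_i^\top\nabla^2f(W_s)w_j]=\langle\mathbb Ew_iw_j^\top,\mathbb E\nabla^2f(W_s)\rangle+O(\beta^3\Delta\epsilon^3\psi).$$
Summing, $|\psi'|\le C(\beta^2\delta+\beta^3N\Delta^2\epsilon^3)\psi$. Integrate $\psi'/\psi$ over $[0,1]$. ∎

**Lemma B.2 (Tail ratios).** Let $\zeta$ be centered Gaussian with $N$ coordinates of unit variance, where $\log N=O(\Lambda^{1/4})$. Let $p(y)=\mathbb P(\max\zeta>y)$ and $u\asymp\sqrt\Lambda$. Then
$$\frac{p(u+x/u)}{p(u)}\to e^{-x}$$
locally uniformly in $x$. For large $n$, the ratio is at most $e^{-x/2}$ for all $x\ge0$.

*Proof.* Write $p(y)=\Psi(y-e(y))$. Ehrhard's inequality [18] states that $\Phi^{-1}$ of the Gaussian measure is concave under Minkowski combinations of convex sets. Hence $e$ is convex.

We have $\Psi\le p\le N\Psi$, and $\Psi(y)\exp(y^2/2)$ is decreasing. It follows that
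$$0\le e(y)\le\frac{2\log N}y\qquad\text{for } y>\sqrt{2\log N}.$$
So $e$ is nonincreasing, and $e(u)=o(1)$. By convexity, its slopes on $[u/2,\infty)$ are at least $-e(u/4)/(u/4)=-o(1)$.

Both claims now follow from two facts about $\Psi$. First, $\Psi(y+z)/\Psi(y)=\exp(-yz+o(1))$ when $y\to\infty$ and $z=O(1/y)$. Second, this ratio is at most $\exp(-yz)$ for $y,z\ge0$. ∎

### B.2 Proof of Theorem 4.1

*Step 1: localization and tiling.* By Proposition 3.2, $S_n-F\prec n^{-1/2}$ uniformly. By Assumption 2.2, w.o.p. $\hat\theta_n=\theta(\hat t)$ with $\hat t$ in a window $\{|t|\le\Lambda^{C_0}n^{-1/4}\}$.

Put $\ell=B^{2d}$. Partition the lattice $(nB)^{-1}\mathbb Z^D$ into cubic *tiles* of side $\ell/n$, and keep those needed to cover the window. Tile $j$ is the translate by $t_j$ of a tile containing $0$. Its *core* $Q_j$ is obtained by deleting the outer $B^2$ layers of lattice points, which form its *corridor*. Distinct cores are at distance at least $B/n$.

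Set $Z(t)=R_n(\theta(t))/\kappa$ and $g(t)=\sqrt n\,t^\top Ht/(4\kappa)$. In the window,
$$\hat F_n(\theta(t))-\hat F_n(\theta^*)=\tfrac12t^\top Ht+O_\prec(n^{-3/4}).$$
Let $[t]$ be the lattice point nearest to $t$, and let $j$ be its tile. Proposition 3.2 gives, uniformly in the window,
$$\frac{\sqrt n}{2\kappa}\big(\hat F_n(\theta^*)-S_n(\theta(t))\big)=Z([t])-g(t_j)+O_\prec(B^{-1/2}).\tag{8}$$

*Step 2: joint tails given $\mathcal G$.* Let $\zeta$ be a centered Gaussian vector whose covariance is the correlation matrix of $Z$ on the core of the tile containing $0$. Put $p(y)=\mathbb P(\max\zeta>y)$. Set $p_A=p$ when $A$ is a core, and $p_A=\Psi$ when $A$ is a single lattice point.

Fix $k$. We claim that, w.o.p., for all such sets $A_1,\dots,A_k$ at mutual distance at least $B/n$ and all real $y_1,\dots,y_k$,
$$
\begin{aligned}
(1-o(1))\prod_ip_{A_i}\big(y_i+\tfrac2\Lambda\big)-e^{-c\Lambda^2}
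&\le\mathbb P\big(\max_{A_i}Z>y_i\ \ \forall i\ \big|\ \mathcal G\big)\\
&\le(1+o(1))\prod_ip_{A_i}\big(y_i-\tfrac2\Lambda\big)+e^{-c\Lambda^2}.
\end{aligned}\tag{9}
$$

To prove this, let $W$ be the vector $Z-\mathbb E[Z\mid\mathcal G]$ on $\bigcup_iA_i$. It has $n^{o(1)}$ coordinates and is a sum of $n^{1+o(1)}$ terms, one for each direction and rank. After truncation of the noise, each term is $\prec n^{-1/2}$. Given $\mathcal G$, join two terms when their sets $\mathcal I_r(\theta)$ meet. By Lemma A.3(i), this is a dependency graph, and its degree is $n^{o(1)}$.

By Propositions 3.3–3.5, the conditional covariance of $W$ is within $O_\prec(B^{-1/2})$, entrywise, of that of $k$ independent blocks. Each block is a copy of $\zeta$ or a standard normal variable. Also, $\mathbb E[Z\mid\mathcal G]\prec B^{-1/4}$. These bounds hold simultaneously for all the polynomially many lattice points and pairs.

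Now define
$$f_{A,y}(z)=\frac{\sum_{t\in A}e^{\Lambda^3(z_t-y)}}{1+\sum_{t\in A}e^{\Lambda^3(z_t-y)}}.$$
Its logarithm is a difference of two log-sum-exp functions. So a product of $k$ such functions satisfies the hypothesis of Lemma B.1 with $\beta=Ck\Lambda^3$. The error in that lemma is then $o(1)$. Adding back the conditional mean changes the product by a factor $1+o(1)$. Finally,
$$(1-e^{-\Lambda^2})\,\mathbf 1\{\max_Az>y+\tfrac1\Lambda\}\le f_{A,y}(z)\le\mathbf 1\{\max_Az>y-\tfrac1\Lambda\}+|A|e^{-\Lambda^2}.$$
Applying this at the levels $y_i\pm1/\Lambda$ proves (9).

*Step 3: the Poisson limit.* Put $\Omega=\frac{2\kappa}{c_1}H^{-1}$ and $z_j=(n\Lambda)^{1/4}t_j$. The $z_j$ form a grid of mesh $\delta_n=\ell(n\Lambda)^{1/4}/n\to0$. Define $u=u_n$ by
$$p(u)=\delta_n^D\,(2\pi)^{-D/2}(\det\Omega)^{-1/2}.$$
Since $\Psi\le p\le B^C\Psi$, we get $u^2=c_1^2\Lambda+O(\Lambda^{1/4})$. Therefore
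$$u=c_1\sqrt\Lambda+o(1),\qquad ug(t_j)=(1+o(1))\,\tfrac12z_j^\top\Omega^{-1}z_j .$$

Fix a box $E\subset\mathbb R^D$, let $\pi_E$ be its $\mathcal N(0,\Omega)$ measure, and fix reals $x_1,x_2$. Put $y_j=u+g(t_j)+x_1/u$ if $z_j\in E$, and use $x_2$ in place of $x_1$ otherwise. Lemma B.2 and dominated convergence of Riemann sums give
$$\sum_jp(y_j\pm2/\Lambda)\to\lambda:=\pi_Ee^{-x_1}+(1-\pi_E)e^{-x_2}.\tag{10}$$
The largest term of this sum tends to $0$.

Consider the number of $j$ with $\max_{Q_j}Z>y_j$. By (9) and (10), its $k$-th conditional factorial moment tends to $\lambda^k$ in probability, for every $k$. Bonferroni's inequalities then yield
$$\mathbb P\big(\max_{Q_j}Z\le y_j\ \ \forall j\ \big|\ \mathcal G\big)\to e^{-\lambda}\quad\text{in probability}.\tag{11}$$

*Step 4: the corridors.* A core contains $m\ge(\ell/2B)^D$ points at mutual distance at least $B/n$, with $m=n^{o(1)}$. By Proposition 3.3, their correlations are at most $1/2$. So for $y\ge u/2$,
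$$p(y)\ge m\Psi(y)-m^2\Psi(2y/\sqrt3)\ge m\Psi(y)/2 .$$
A corridor has at most $2DB^2(\ell B)^{D-1}$ points. Apply (9) to single points and use (10). W.o.p., the conditional expected number of corridor points at which $Z$ exceeds the level $y_j$ of their tile is
$$O(B^{2D+1}/\ell)=O(1/B).$$
Hence (11) also holds with tiles in place of cores.

*Step 5: conclusion.* Consider the maxima of $u(Z-g(t_j)-u)$ over the tiles with $z_j\in E$ and over the other tiles. By (11), given $\mathcal G$, they converge to independent Gumbel variables with locations $\log\pi_E$ and $\log(1-\pi_E)$. For these limits, the probability that the first is the larger and is at most $x$ equals $\pi_E\exp(-e^{-x})$.

The error in (8) is $o(1/u)$, the limits have no ties, and $\delta_n\to0$. So, conditionally on $\mathcal G$ and in probability, the first two variables of the theorem converge to the stated product law. The same argument applies to any direction whose cost is within $o_{\mathbb P}((n\Lambda)^{-1/2})$ of the minimum.

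Replacing $Y$ by $Y^\circ$ changes the third variable by $O_\prec(B/\sqrt n)$ and makes it $\mathcal G$-measurable. It is therefore asymptotically independent of the first two. The last display of the theorem follows from $2\kappa u_n=\kappa\sqrt{6D\Lambda}+o(1)$. ∎

### B.3 Proof of Corollary 4.2

For large $n$ we have $\epsilon_n\ge h$. We can then realize the perturbed sample as
$$\rho Y^\circ+\sqrt{1-\rho^2}\,Y'',\qquad\rho^2=\frac{1-\epsilon_n^2}{1-h^2},$$
with $Y''$ a further independent copy of $Y$. This gives the correct joint law with $Y$. The directions $\hat\theta_n$ and $\hat\theta_n'$ are now conditionally independent given $\mathcal G$, and they have the same marginal law. The conditional convergence in Step 5 above gives the result. ∎

### B.4 Proof of Theorem 4.3

*Case $\gamma>1$.* With probability tending to one, the directions form an $n^{-(1+\gamma)/2}$-net of the sphere. By Proposition 3.2, the best of them has cost within $o((n\Lambda)^{-1/2})$ of the minimum. Step 5 above applies.

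*Case $1/4<\gamma<1$.* With probability tending to one, some direction lies within $n^{-1/4}$ of $\pm\theta^*$. So the best direction lies in the window of Step 1. Let $t_j$ now denote the sampled directions in the window, up to sign. Conditionally on them, (8) and (9) hold for these single points, with the same proofs.

Put $\Omega=\frac{2\kappa}{c_\gamma}H^{-1}$ and define $u$ by
$$\frac1{\Psi(u)}=\frac{2L}{|\mathbb S^{d-1}|}(n\Lambda)^{-D/4}(2\pi)^{D/2}(\det\Omega)^{1/2}.$$
Then $u=c_\gamma\sqrt\Lambda+o(1)$. Define $y_j$ as in Step 3.

In the window, each direction has density $(2+o(1))/|\mathbb S^{d-1}|$. Over the draw of the directions, $\sum_j\Psi(y_j\pm2/\Lambda)$ therefore has mean tending to $\lambda$ and variance $O(\Psi(u))=o(1)$.

Directions lying within $B/n$ of another contribute $O(L(B/n)^D)=o(1)$ to this mean. By (9) with $k=1$, they can be discarded like the corridors. The factorial moment argument of Step 3, followed by Step 5, applies to the remaining directions. ∎

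### B.5 Proof of Theorem 4.4

Extend all functions of $\theta$ by scale invariance, and let $P_\varepsilon f(\theta)=\mathbb Ef(\theta+\varepsilon G)$. For bounded $f$ and a multi-index $k$,
$$\partial^kP_\varepsilon f(\theta)=\varepsilon^{-|k|}\,\mathbb E[\mathrm{He}_k(G)f(\theta+\varepsilon G)],\tag{12}$$
where $\mathrm{He}_k$ is the Hermite polynomial. The function $\hat F_n$ is smooth near the sphere. So Proposition 3.2 and (12) give, uniformly on the sphere and in $C^1$ norm,
$$S_{n,\varepsilon}=\hat F_n-\frac2{\sqrt n}P_\varepsilon R_n+O_\prec\Big(\varepsilon^2+\frac1{n\varepsilon}\Big).\tag{13}$$
The remainder is $o_{\mathbb P}(n^{-1/2})$, since $1/4<\alpha<1/2$.

*The smoothed rough part.* Let $1/2\le|\theta|\le2$. The probability that $|G|\le\Lambda$ and that $\theta+\varepsilon G$ makes an angle at most $s$ with a given line is at most $Cs/\varepsilon$. Combining this with Proposition 3.3 and (12), we get for $|k|\le d+1$
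$$\mathbb E|\partial^kP_\varepsilon R_n(\theta)|^2\le\frac{\Lambda^C\varepsilon^{-2|k|}}{n\varepsilon}.$$
Let $\mathcal O$ be a fixed ball of radius $\varepsilon$ centered on the sphere. The rescaled Sobolev inequality yields
$$\mathbb E\sup_{\mathcal O}\big(|P_\varepsilon R_n|^2+\varepsilon^2|\nabla P_\varepsilon R_n|^2\big)\le\frac{\Lambda^C}{n\varepsilon}.\tag{14}$$

*Localization.* Since $S_{n,\varepsilon}-F\prec n^{-1/2}$ uniformly, we have $|\tilde\theta_n-\theta^*|\prec n^{-1/4}$. Suppose that $j\varepsilon\le|\tilde\theta_n-\theta^*|<(j+1)\varepsilon$ for some $j\ge1$. At $\tilde\theta_n$, the spherical gradient of $\hat F_n$ then has norm at least $cj\varepsilon$ w.o.p., while that of $S_{n,\varepsilon}$ vanishes. By (13),
$$|\nabla P_\varepsilon R_n(\tilde\theta_n)|\ge c'\sqrt n\,j\varepsilon .$$
This shell is covered by $Cj^{D-1}$ balls of radius $\varepsilon$. By (14) and Markov's inequality,
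$$\mathbb P(|\tilde\theta_n-\theta^*|\ge\varepsilon)\le o(1)+\sum_{j\le\Lambda^Cn^{\alpha-1/4}}\frac{\Lambda^Cj^{D-3}}{n^2\varepsilon^5}\le o(1)+\Lambda^{C'}n^{5\alpha-2+(\alpha-1/4)(d-3)_+}.$$
The exponent is negative by the assumption on $\alpha$.

*Conclusion.* Apply (14) to the ball centered at $\theta^*$. Since $\alpha<1/3$, both $P_\varepsilon R_n$ and its gradient are $o_{\mathbb P}(1)$ on this ball. By (13), the spherical gradient of $\hat F_n$ at $\tilde\theta_n$ is $o_{\mathbb P}(n^{-1/2})$.

With probability tending to one, $\hat F_n$ is uniformly strongly convex on a fixed cap around $\theta^*$ that contains $\theta_n^{\rm ML}$. Hence $\tilde\theta_n-\theta_n^{\rm ML}=o_{\mathbb P}(n^{-1/2})$, and so $\tilde\theta_n-\theta^*=O_{\mathbb P}(n^{-1/2})$. Using (13) once more,
$$S_{n,\varepsilon}(\tilde\theta_n)=\hat F_n(\theta^*)+o_{\mathbb P}(n^{-1/2}),$$
which gives the limit law of the value. ∎
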